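# A simple work-optimal parallel algorithm for linear programming in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a theorem of Dyer and Sen: a linear program with $n$ constraints in fixed dimension $d\ge2$ can be solved deterministically in $2^{O(d^2)}(\log\log n)^{d+1}$ steps on a common CRCW PRAM with $n/(\log\log n)^{d+1}$ processors and unit-cost arithmetic. The algorithm runs Clarkson's reweighting scheme at all nodes of a shallow tree at once. It uses no recursion on the dimension, approximate selection, $\varepsilon$-approximations or expanders. The proof also gives a better bound: for every fixed $d$, the algorithm does $O(n)$ work in $(\log\log n)^{2+o(1)}$ time.

## 1 Introduction

Let $\mathcal H$ be a list of $n$ linear inequalities in $d$ real variables, and let $y\in\mathbb R^d$. The problem LP$d$ is to minimize $y\cdot x$ subject to $\mathcal H$, or to report that the program is infeasible or unbounded. We are interested in deterministic parallel algorithms for small $d$, and we keep track of the dependence on $d$. Throughout, $d\ge2$, $n\ge16$, logarithms are binary, and $L=\log\log n$.

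Megiddo [16] solved LP$d$ sequentially in linear time by multidimensional search. Clarkson [9] gave randomized algorithms based on sampling and reweighting. Chazelle and Matoušek [6] derandomized the sampling approach, and Chan [5] later did so much more simply, by sampling separately within small blocks of constraints.

In parallel, Alon and Megiddo [2] achieved constant time with randomization. Ajtai and Megiddo [1] used expanders to obtain deterministic time $O(L^d)$ with $n$ processors, in a model stronger than the PRAM. Two approaches give $L^{O(d)}$ time and linear work on the CRCW PRAM.

- Dyer and Sen [10] obtain $2^{O(d^2)}L^{d+1}$ steps with $n/L^{d+1}$ processors. They accelerate Megiddo's doubly recursive search, relying on the approximate sorting and compaction algorithms of Hagerup and Raman [14] and Goldberg and Zwick [11].
- Goodrich [12] (see also Goodrich and Ramos [13]) obtains $O(L^d)$ time, after developing parallel constructions of $\varepsilon$-nets and relative $\varepsilon$-approximations.

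Here we solve LP$d$ on a common CRCW PRAM with unit-cost arithmetic, using $d^{O(d)}n$ work and $(d\log L)^{O(d\log d)}L^2$ time. No general position is assumed. This implies the theorem of Dyer and Sen, including its dependence on $d$. It is faster than Goodrich's algorithm for fixed $d\ge3$, and slower by a factor $(\log L)^{O(1)}$ for $d=2$. The only outside facts needed are Helly's theorem, Chebyshev's inequality, Bertrand's postulate, and two textbook PRAM results: Brent's principle and maximum finding.

The idea is to put the constraints at the leaves of a tree of height $O(L)$, as in Valiant's maximum algorithm [19]. Each node keeps weights on its children and passes upward the constraints supplied by a small sample of them. If the optimum at the root is wrong, it violates one of $d+1$ fixed leaves. On the path up from that leaf, some violated child has a satisfied parent, and the parent can afford to increase that child's weight by a large factor. An edge can be reweighted only a constant number of times, so $O(L)$ rounds suffice.

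Most of the ingredients are known. Reweighting is due to Clarkson [9], and Assadi, Karpov and Zhang [3] used polynomially large multipliers to save rounds. Exhaustive search of a small sample space is used in [13]. Our hashing lemma is a form of Sipser's coding lemma [18]. Our sampler composes two-point samplers [8] in the manner of Bellare and Rompel [4]. The final reduction of the work adapts Chan's block recursion [5]. What appears to be new is reweighting all edges of a tree at once, together with the path argument above.

Section 2 describes the method, and Section 3 implements the operations of one node. Section 4 bounds the time and work, and also treats the EREW model. Section 5 explains why the earlier machinery is not needed.

## 2 A parallel reweighting method

Processors perform real arithmetic and comparisons at unit cost, as well as integer arithmetic with remainder on words of $O(\log n+d\log d)$ bits. The sizes of all our arrays depend only on $n$ and $d$, so processors can be allocated by index arithmetic. By Brent's principle [15], an algorithm with time $\tau$ and work $W$ then takes $O(\tau+W/p)$ steps on $p$ processors.

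Following Seidel [17], we work inside a box $K=[-\Omega,\Omega]^d$, where $\Omega$ is sufficiently large. We also use a number $\eta>0$ that is sufficiently small once $\Omega$ is fixed. Neither is computed. All coordinates have the form $\alpha\Omega+\beta+\gamma\eta$, and we compare them lexicographically by $(\alpha,\beta,\gamma)$.

Order points lexicographically by $(y\cdot x,x_1,\dots,x_d)$. For a list $R$ of constraints, let $\mathrm{opt}(R)$ be the least point of $K$ satisfying $R$, if any point of $K$ does. A point *violates* $R$ if it violates some member of $R$.

It suffices to find $\mathrm{opt}(\mathcal H)=x^0+\Omega x^1$. If this point does not exist, the program is infeasible, and if $y\cdot x^1<0$, it is unbounded. Otherwise $y\cdot x^1=0$, and $x^0+\omega x^1$ is optimal for every real $\omega$ that makes it feasible. Such an $\omega$ is obtained as a maximum of at most $n$ ratios. A maximum takes $O(L)$ time and $O(n)$ work [15].

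We need two geometric facts.

**Lemma 1.** *There is a set $B\subseteq\mathcal H$ with $|B|\le d+1$ such that, for every $R\subseteq\mathcal H$, if $\mathrm{opt}(R)$ exists and violates $\mathcal H$, then it violates $B$.*

**Proof:** Let $K'$ consist of the points of $K$ strictly preceding $\mathrm{opt}(\mathcal H)$, or let $K'=K$ if that optimum does not exist. The set $K'$ is convex, and none of its points satisfies $\mathcal H$. By Helly's theorem, there is a set $B$ of at most $d+1$ constraints that no point of $K'$ satisfies. If $\mathrm{opt}(R)$ violates $\mathcal H$, then it lies in $K'$. $\square$

For a list $R$ of $r$ constraints $a\cdot x\le b$, consider the $2r+2d$ equations $a\cdot x=b$, $a\cdot x=b+\eta$ and $x_i=\pm\Omega$. A *test point* of $R$ is the unique solution of some $d$ of them. There are at most $(2r+2d)^d$ test points.

**Lemma 2.** *If $\mathrm{opt}(R)$ exists, it is a test point. Every point of $K$ violates exactly the same members of $R$ as some test point.*

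**Proof:** The optimum is a vertex of the feasible polytope. For the second claim, replace each constraint violated by the given point with $a\cdot x\ge b+\eta$. Only finitely many systems arise in this way, so for small $\eta$ each defines a nonempty polytope in $K$. Any vertex of this polytope is a suitable test point. $\square$

**The forest.** The method has integer parameters $\lambda$, $k$ and *rates* $g_1,\dots,g_D$. Write $G_j=g_1\cdots g_j$, with $G_0=1$. The constraints are the leaves, at height $0$. For $j=1,\dots,D$, divide the nodes of height $j-1$ into consecutive groups of $g_j^{6\lambda^2}$, the last possibly smaller. Give each group a parent of height $j$ and rate $g_j$. The nodes of height $D$ are the roots.

Put
$$\kappa=8\lambda^2,\qquad T=\kappa(d+1)D,\qquad r_j=g_j^{6\lambda^2}G_{j-1}^8 .$$
We require, for all $j$, that
$$\lambda\ge2,\qquad k\ge\lambda^2,\qquad g_j\ge\max\{k^3,T\},\qquad (g_jr_j)^d\le g_j^{\lambda k}.\tag{1}$$
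In particular $g_j\ge64$ and $k\ge d$.

**Tickets.** Weights are stored in unary. A node of rate $g$ has an array of $P$ cells, where $P$ is the least prime with $P\ge g^{7\lambda^2}$. By Bertrand's postulate, $P<g^\kappa$. A cell is either empty or holds a *ticket* naming a child. The array contains $g$ disjoint *pages* of $\lfloor P/g\rfloor$ cells each, numbered from $0$. Initially page $0$ holds one ticket for each child, and all other cells are empty.

**Lists.** In every round, each node $v$ of height $j$ forms a list $N(v)$ of $G_j^8$ constraints, padded if necessary with $0\le0$. The list of a leaf is its own constraint. The lists of the children of $v$ thus have total length at most $r_j$. For a point $x$, define
$$F_v(x)=\{\text{cells of }v\text{ whose ticket names a child }u\text{ such that }x\text{ violates }N(u)\}.$$

A *net* for $v$ is a list $S_v$ of at most $g^8$ cells such that, for every $x\in K$, the set $F_v(x)$ either meets $S_v$ or is *sparse*. Sparsity is defined in Section 3. For now we need only one consequence of it: we can quickly write $g$ copies of every ticket in a sparse set onto a single page.

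### Par_Reweight($\mathcal H$)

Perform the following in rounds $t=1,2,\dots$

1. For $j=1,\dots,D$ in turn, every node $v$ of height $j$ computes a net $S_v$. It forms $N(v)$ by concatenating the lists of the children named in the cells of $S_v$.
2. Let $R$ be the concatenation of the lists of the roots. Compute $x=\mathrm{opt}(R)$. If it does not exist, report infeasibility and stop.
3. If $x$ satisfies $\mathcal H$, return $x$ and stop.
4. Every internal node $v$ such that $x$ satisfies $N(v)$ writes $g$ copies of each ticket in $F_v(x)$ onto its page $t$, where $g$ is its rate.

Any answer is correct, because $R$ is a relaxation of $\mathcal H$. In Step 4, the set $F_v(x)$ misses $S_v$, because $x$ satisfies $N(v)$. It is therefore sparse, and the copies fit. We specify how to perform Step 2 in Section 4.

## 3 Reweighting using hashing and exhaustive search

Assume (1), fix a node $v$ of height $j$, and write $g=g_j$ and $r=r_j$. Identify its cells with $\mathbb Z_P=\{0,\dots,P-1\}$. For nonzero $c\in\mathbb Z_P$, let
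$$f_c(z)=\left\lfloor (cz\bmod P)/g^3\right\rfloor .$$
We say that $c$ *isolates* an element $z$ of $F\subseteq\mathbb Z_P$ if $f_c(z')\ne f_c(z)$ for every other $z'\in F$. A *key* for $F$ is a tuple $(c_1,\dots,c_\kappa)$ such that each element of $F$ is isolated by some $c_i$. The set $F$ is *sparse* if it has a key.

Given a key, assign to $z\in F$ the $g$ addresses $(i,f_{c_i}(z),\ell)$ with $0\le\ell<g$, where $c_i$ is the first multiplier that isolates $z$. Distinct elements receive disjoint sets of addresses. Since $2\kappa\le16k\le k^3\le g$, the number of possible addresses is
$$\kappa\lceil P/g^3\rceil g\le 2\kappa P/g^2\le P/g .$$
They fit on one page, as Step 4 requires.

The next two lemmas show that small sets are sparse and that large sets are easy to hit.

**Lemma 3.** *Every $F\subseteq\mathbb Z_P$ with $|F|\le P/g^5$ is sparse.*

**Proof:** Choose $c\ne0$ uniformly. For $z\ne z'$, the residue $c(z-z')$ is uniform among the nonzero residues. If $f_c(z)=f_c(z')$, it is one of $\pm1,\dots,\pm(g^3-1)$. Hence $c$ fails to isolate a given $z\in F$ with probability at most
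$$\frac{2g^3|F|}{P-1}\le\frac4{g^2}\le\frac1g .$$
So $\kappa$ independent multipliers fail to form a key with probability at most $Pg^{-\kappa}<1$. $\square$

Let $q$ be the least prime with $q\ge g^{7\lambda}$, so that $q\le2g^{7\lambda}\le P$. A *seed* consists of

- $k$ maps $\phi:\{0,\dots,q-1\}\to\mathbb Z_P$ of the form $w\mapsto(\alpha w+\beta)\bmod P$, and
- $\lambda k$ maps $\psi:\{0,\dots,g^7-1\}\to\mathbb Z_q$ of the form $w\mapsto(\alpha w+\beta)\bmod q$.

Its *sample* lists all the values $\phi(\psi(w))$, over all $\phi$, $\psi$ and $w$. The sample has length $\lambda k^2g^7\le g^8$.

**Lemma 4.** *If $|F|>P/g^5$, the sample of a uniformly random seed misses $F$ with probability at most $2g^{-\lambda k}$.*

**Proof:** Let $p$ be prime and $s\le p$. For uniform $\alpha,\beta\in\mathbb Z_p$, the values $\alpha w+\beta$ with $0\le w<s$ are uniform and pairwise independent. The number of them in a set of density $\mu$ has mean $\mu s$ and variance at most $\mu s$. By Chebyshev's inequality, this number is at most $\mu s/2$ with probability at most $4/(\mu s)$.

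Call $\phi$ good if $\phi^{-1}(F)$ has density greater than $g^{-5}/2$ in $\mathbb Z_q$. Each $\phi$ fails to be good with probability at most $4g^5/q\le g^{-\lambda}$. All $k$ fail with probability at most $g^{-\lambda k}$.

If some $\phi$ is good, fix it. Each $\psi$ misses $\phi^{-1}(F)$ with probability at most $8g^5/g^7\le1/g$. All $\lambda k$ miss it with probability at most $g^{-\lambda k}$. $\square$

Randomness serves only to show that keys and nets exist. The algorithm finds them by trying all possibilities.

**Lemma 5.** *There is an absolute integer constant $C\ge1$ such that each of the following takes $k^{O(1)}$ time with $g^{C\lambda^2k}$ processors:*

*(a) finding a net for $v$ and forming $N(v)$;*

*(b) performing Step 4 at $v$;*

*(c) computing $\mathrm{opt}(R)$, or finding that it does not exist, for a list $R$ of at most $r$ constraints.*

**Proof:** Apply Lemma 2 to the concatenated lists of the children of $v$. Every set $F_v(x)$ with $x\in K$ equals $F_v(x')$ for a test point $x'$. By (1), the number of test points is at most
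$$(2r+2d)^d\le(4r)^d<\tfrac12(gr)^d\le\tfrac12g^{\lambda k}.$$
By Lemma 4 and the union bound, some sample meets every $F_v(x')$ of size greater than $P/g^5$. By Lemma 3, the remaining sets have keys. Hence some seed has the following property, which makes its sample a net:

> For every test point $x'$, either the sample meets $F_v(x')$, or some tuple $(c_1,\dots,c_\kappa)$ is a key for $F_v(x')$.

There are $P^{2k}q^{2\lambda k}=g^{O(\lambda^2k)}$ seeds and at most $P^\kappa\le g^{64\lambda^4}\le g^{64\lambda^2k}$ tuples. With the definitions written out, the property has an absolutely bounded number of quantifiers, each ranging over $g^{O(\lambda^2k)}$ values.

Assign a processor to every combination of values. It evaluates the quantifier-free part in $k^{O(1)}$ time, which includes solving a $d\times d$ linear system. Each quantifier is then an AND or an OR, and takes constant time by concurrent writing. Comparing all pairs of seeds selects the first one with the property. The primes $P$ and $q$ can be found by the same kind of search. This proves (a).

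For (b), compute $F_v(x)$, select its first key in the same way, and write the tickets to their addresses. For (c), select the least test point of $R$ that lies in $K$ and satisfies $R$. $\square$

## 4 Analysis

We first bound the number of rounds. We then choose the parameters twice: a single tree makes the algorithm fast, and forests of height one make its work linear.

**Lemma 6.** *Under (1), Par_Reweight stops in fewer than $T$ rounds.*

**Proof:** Since every rate is at least $T$, each of the rounds $1,\dots,T-1$ has a fresh page at every node. Suppose that all these rounds reach Step 4, and fix $B$ as in Lemma 1.

In each round, $x$ violates some leaf in $B$ and satisfies the list of the root above that leaf. The path between them therefore contains a child $u$ and its parent $v$ such that $x$ violates $N(u)$ and satisfies $N(v)$. Charge the round to the edge $uv$. Every ticket naming $u$ lies in $F_v(x)$, so Step 4 multiplies the number of these tickets by at least the rate $g$ of $v$.

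That number starts at $1$, never decreases, and is at most $P<g^\kappa$. So each edge is charged at most $\kappa-1$ times. The paths above $B$ contain at most $(d+1)D$ edges. Thus $T-1\le(\kappa-1)(d+1)D=T-(d+1)D$, a contradiction. $\square$

Both choices of parameters use a sequence of rates that is squared after every $h$ terms:
$$g_j=g_1^{\,2^{\lfloor (j-1)/h\rfloor}}.$$
If $j-1=ih+\rho$ with $0\le\rho<h$, then $G_{j-1}=g_1^{\,h(2^i-1)+\rho2^i}$. Consequently
$$(g_j/g_1)^h\le G_{j-1}\le g_j^{2h}.\tag{2}$$

**A fast algorithm.** Consider an instance with $m\le n$ constraints. Take
$$\lambda=4Cd,\qquad h=\lambda^3,\qquad k=20d\lambda^2,$$
$$D_0=h\lceil L\rceil+1,\qquad g_1=\max\{k^3,\ \kappa(d+1)D_0\}.$$
Let $D$ be the least positive integer with $G_D^{6\lambda^2}\ge m$, so that there is a single root. Since $g_{D_0}\ge n$, we have $D\le D_0$, and hence $T\le g_1$. By (2),
$$(g_jr_j)^d\le g_j^{\,d(1+6\lambda^2+16\lambda^3)}\le g_j^{\,20d\lambda^3}=g_j^{\lambda k}.$$
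So (1) holds. The root performs Step 2 by Lemma 5(c).

By Lemma 5 and (2), the number of processors needed by a node of height $j$ is
$$g_j^{C\lambda^2k}=g_j^{5\lambda^5}\le g_j^{6\lambda^2h}\le g_1^{6\lambda^5}\,G_{j-1}^{6\lambda^2}.\tag{3}$$
For $j\le D$ we have $G_{j-1}^{6\lambda^2}\le m$, so there are at most $2m/G_{j-1}^{6\lambda^2}$ nodes of height $j$. Processing one height at a time, we need only $2g_1^{6\lambda^5}m$ processors, where $g_1\le d^{O(1)}L$. There are fewer than $T\le d^{O(1)}L$ rounds, each taking $d^{O(1)}L$ time. This proves the following.

**Lemma 7.** *Every instance of LP$d$ with $m\le n$ constraints can be solved in $d^{O(1)}L^2$ time and $Am$ work, where $A=(dL)^{O(d^5)}$.*

**Linear work.** To remove the factor $A$, we shrink the instances recursively before applying Lemma 7. Take a new sequence of rates, with $g_1=(13d)^3$ and with $h=O(d)$ fixed below. The original instance has recursion depth $1$. An instance of size $m$ at depth $j$ is handled with
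$$\lambda=2,\qquad k=13d,\qquad D=1,$$
and the single rate $g_j$. Here $T=32(d+1)\le g_1$, and each node has at most $r=g_j^{24}$ leaves. The last condition of (1) reads $25d\le26d$, so (1) holds.

If $m\le g_j^{24}$, solve the instance by Lemma 5(c). Otherwise run Par_Reweight, performing Step 2 by a recursive call at depth $j+1$. This makes fewer than $T\le g_j$ calls, each of size
$$\lceil m/g_j^{24}\rceil\,g_j^8\le m/g_j^3 .$$
By induction, the instances at depth $j$ have total size at most $n/G_{j-1}^2$.

Apart from its recursive calls, an instance at depth $j$ takes $d^{O(1)}$ time and $d^{O(1)}mg_j^{52Cd}$ work. Choose $h=O(d)$ so that this work is at most $mg_j^h$. By (2), the total over all depths is at most
$$\sum_j\frac{n\,g_j^h}{G_{j-1}^2}\le g_1^h\,n\sum_j\frac1{G_{j-1}}\le2g_1^h\,n=d^{O(d)}n .$$

Let $J=h\lceil\log\log A\rceil+1$, so that $G_J\ge g_J\ge A$. Any instances that reach depth $J+1$ are solved by Lemma 7 instead. Together they cost at most $An/G_J^2\le n$ work.

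Since $J=O(d\log(d\log L))$, the number of calls is at most
$$2T^J=(d\log L)^{O(d\log d)}.$$
Each contributes at most $d^{O(1)}L^2$ time. This also covers the computation of the parameters, which requires only repeated squaring and multiplication.

Finally, $(\ln L)^s\le s!\,L$ for every positive integer $s$. Taking $s=O(d\log d)$ shows that the total time is at most $2^{O(d\log^2d)}L^3$. Since $d+1\ge3$, Brent's principle completes the proof of the main result.

**Theorem 1.** *For $d\ge2$, LP$d$ can be solved deterministically on a common CRCW PRAM with unit-cost arithmetic, using $d^{O(d)}n$ work and*
$$(d\log\log\log n)^{O(d\log d)}\,(\log\log n)^2$$
*time. In particular, with $\lceil n/(\log\log n)^{d+1}\rceil$ processors, the number of steps is at most*
$$2^{O(d\log^2d)}(\log\log n)^{d+1}\le2^{O(d^2)}(\log\log n)^{d+1}.$$

**The EREW model.** One step of a CRCW PRAM with $Z$ processors can be simulated in $O(\log Z)$ steps by an EREW PRAM with $Z$ processors [15]. We apply this to each node separately, since nodes of the same height use disjoint data once they have their own copies of $x$ and the parameters. Broadcasting, the test in Step 3 and the final maximum take $O(\log n)$ time and linear work, up to factors $d^{O(1)}$.

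The time and work of a node of rate $g_j$ grow by a factor $d^{O(1)}\log g_j$. In Lemma 7, the extra work is covered by the spare factor $g_j^{\lambda^5}$ in (3). In the recursion, it is covered by increasing $h$ by a constant.

Every rate that is used is at most the total work $d^{O(d)}n$, and $G_{D-1}\le n$ in Lemma 7. So the logarithms of the rates in any one forest sum to $O(\log n+d\log d)$. A round therefore takes $d^{O(1)}\log n$ time, apart from recursive calls. Multiplying by the number of rounds gives the following.

**Theorem 2.** *For $d\ge2$, LP$d$ can be solved deterministically on an EREW PRAM with unit-cost arithmetic, using $d^{O(d)}n$ work and $(d\log L)^{O(d\log d)}L\log n$ time.*

For $d\ge3$, this implies the work-optimal EREW bound $2^{O(d^2)}L^{d-1}\log n\log^*n$ of [10]. For $d=2$ it does not, but there Chen and Xu [7] already achieve $O(\log n\log^*n)$ time with linear work.

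## 5 Some observations on the method

Prune-and-search discards constraints from unpredictable positions, so it has to compact the survivors across the whole input. Here nothing is discarded. Tickets are copied only within one node, and that node has enough processors to try every key.

A construction by repeated $\varepsilon$-approximation must preserve densities accurately, because errors accumulate from level to level. Here a node passes on a child's list whole, and its parent asks only whether that list is violated. The net of each node needs only to meet certain sets. Polynomial losses in $g$ affect only the constants, which is why Lemmas 3 and 4 can be so crude.

The two stages of the sampler serve to limit the number of seeds. Taking $\lambda k$ short progressions directly in $\mathbb Z_P$ would give $g^{\Theta(\lambda^3k)}$ seeds. Passing through $\mathbb Z_q$ saves a factor $\lambda$ in the exponent, and this saving makes (3) possible.

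## 6 Concluding remarks

Reweighting on a tree gives a work-optimal deterministic CRCW algorithm for LP$d$ by elementary means, and it removes $d$ from the exponent of $\log\log n$. One factor $\log\log n$ in the running time counts the rounds. The other comes from rebuilding the lists in every round. We do not know whether the rounds can be overlapped to give $O(\log\log n)$ time with linear work in every fixed dimension.

## References

[1] M. Ajtai and N. Megiddo. A deterministic poly(log log N)-time N-processor algorithm for linear programming in fixed dimension. *SIAM J. Comput.* 25, 1996, 1171–1195.

[2] N. Alon and N. Megiddo. Parallel linear programming in fixed dimension almost surely in constant time. *J. ACM* 41, 1994, 422–434.

[3] S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. *Proc. PODS*, 2019. arXiv:1903.05617.

[4] M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. *Proc. 35th FOCS*, 1994.

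[5] T. M. Chan. Improved deterministic algorithms for linear programming in low dimensions. *ACM Trans. Algorithms* 14, 2018.

[6] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms* 21, 1996, 579–597.

[7] D. Z. Chen and J. Xu. Two-variable linear programming in parallel. *Comput. Geom.* 21, 2002, 155–165.

[8] B. Chor and O. Goldreich. On the power of two-point based sampling. *J. Complexity* 5, 1989, 96–106.

[9] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995, 488–499.

[10] M. E. Dyer and S. Sen. Fast and optimal parallel multidimensional search in PRAMs with applications to linear programming and related problems. *SIAM J. Comput.* 30, 2000, 1443–1461.

[11] T. Goldberg and U. Zwick. Optimal deterministic approximate parallel prefix sums and their applications. *Proc. ISTCS*, 1995, 220–228.

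[12] M. T. Goodrich. Fixed-dimensional parallel linear programming via relative ε-approximations. *Proc. 7th SODA*, 1996.

[13] M. T. Goodrich and E. A. Ramos. Bounded-independence derandomization of geometric partitioning with applications to parallel fixed-dimensional linear programming. *Discrete Comput. Geom.* 18, 1997, 397–420.

[14] T. Hagerup and R. Raman. Fast deterministic approximate and exact parallel sorting. *Proc. 5th SPAA*, 1993.

[15] J. JáJá. *An Introduction to Parallel Algorithms.* Addison-Wesley, 1992.

[16] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM* 31, 1984, 114–127.

[17] R. Seidel. Small-dimensional linear programming and convex hulls made easy. *Discrete Comput. Geom.* 6, 1991, 423–434.

[18] M. Sipser. A complexity theoretic approach to randomness. *Proc. 15th STOC*, 1983, 330–335.

[19] L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.* 4, 1975, 348–355.
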